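# Polynomial-Time Linear Optimization over the Solution Set of Inverse Nonnegative Interval Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that, for rational data, every linear function can be maximized exactly and in polynomial time over the solution set of a linear interval system whose matrix is inverse nonnegative, for instance an interval M-matrix. The right-hand side is arbitrary. The solution set may be nonconvex and may meet exponentially many orthants, and the problem contains the minimum cut problem.

More generally, call a variable of a regular system monotone if its row of $A^{-1}$ is nonnegative for every admissible $A$. Given a set of monotone variables, we calculate exact bounds for each component, or for any linear function, by at most $q$ calls of a polynomial-time procedure. Here $q$ counts the sign patterns of the *other* variables on the convex hull of the solution set. If the given set is empty, the method reduces to Jansson's orthant search. In contrast, linear optimization is NP-hard for triangular systems that violate the sign pattern of an M-matrix in a single entry.

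## 1. INTRODUCTION

Let $[A]$ be an $n\times n$ interval matrix and $[b]$ an interval vector. The solution set $\Sigma$ of the system $[A]x=[b]$ consists of all $x$ that satisfy $Ax=b$ for some $A\in[A]$ and $b\in[b]$. We consider the problem

$$\max\{c^Tx \mid x\in\Sigma\}. \tag{1.1}$$

Signed unit vectors $c$ give the exact bounds of the components. Other vectors describe derived quantities such as differences and fluxes, and together they determine the convex hull of $\Sigma$. After appending the equation $x_{n+1}=c^Tx$, (1.1) is itself a componentwise bound.

Calculating exact bounds is NP-hard (Rohn and Kreinovich [20]), even for regular tridiagonal interval matrices (Colbrook and Stepaniants [4]). Two classical ideas lead to tractable cases.

The first is to fix the signs of the variables. Within one orthant, (1.1) is a linear program (Oettli [17]). Jansson [11] showed how to visit only the $p$ orthants that meet $\Sigma$, and he identified the possible exponential size of $p$ as the source of the hardness.

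The second is monotonicity. If $A^{-1}\ge0$ for all $A\in[A]$, then $[A]$ is called *inverse nonnegative*, and the componentwise bounds can be calculated efficiently. See Barth and Nuding [2], Beeck [3], Neumaier [16], and Hladík's survey [9]. Rohn [19] treats other constant sign patterns of the inverse. These results rest on knowing the signs of $c^TA^{-1}$ in advance, so they do not cover even the function $x_1-x_2$.

When the signs of both $x$ and $c^TA^{-1}$ vary, the general exact methods enumerate exponentially many sign vectors in the worst case [10, 11, 19]. To our knowledge, no polynomial-time method for (1.1) was known even for triangular interval M-matrices.

In this paper we show that the signs of monotone variables need not be enumerated. Let $[A]$ be regular. We call $x_j$ *monotone* if row $j$ of $A^{-1}$ is nonnegative for every $A\in[A]$. For rational data and a given index set $J$ of monotone variables, we prove the following.

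(a) If no variable outside $J$ changes sign on $\Sigma$, then (1.1) can be solved exactly in polynomial time. One can also decide in polynomial time whether $\operatorname{conv}\Sigma$ meets a given polyhedron. This covers all inverse nonnegative $[A]$, with arbitrary $[b]$ and $c$.

(b) In general, at most $q$ calls of a polynomial-time procedure solve (1.1). Here $q$ is the number of orthants met by the projection of $\operatorname{conv}\Sigma$ onto the variables outside $J$. For $J=\emptyset$, only Jansson's $p$ orthants are visited.

(c) Under the assumption in (a), every point of $\operatorname{conv}\Sigma$ is a convex combination of a *chain* of Rohn's $2^n$ extremal solutions.

We also show that (1.1) for interval M-matrices contains the minimum cut problem and can have exponentially many strict local maxima. It becomes NP-hard if one positive off-diagonal entry is allowed.

The main idea is to replace the sign of each monotone variable by a number $\tau_j\in[0,1]$. This number is the proportion of a mixture of solutions on which $x_j$ is negative. For each ordering of the $\tau_j$ we obtain a small linear system. We prove that these $|J|!$ systems fit together into one convex set, and that this set produces no point outside $\operatorname{conv}\Sigma$.

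Several ingredients have precedents. Subdividing the cube by orderings and applying the ellipsoid method is the scheme used for submodular functions by Lovász [14] and by Grötschel, Lovász, and Schrijver [7]. The same subdivision gives envelopes of supermodular and composite functions [8, 21]. Splitting a point into weighted parts comes from disjunctive programming [1], and the convex functions in Section 3 play the role of Lorenz curves in majorization [15]. Our proofs do not use submodularity.

We write $[A]=[\underline A,\bar A]=[A^c-\Delta,A^c+\Delta]$ and $[b]=[\underline b,\bar b]=[b^c-\delta,b^c+\delta]$. All coefficients vary independently, and $[A]$ is *regular* if all its members are nonsingular. Inequalities, minima, and absolute values are taken componentwise, and $x^\pm:=\max(\pm x,0)$. The vector of ones is $e$. For an index set $J$, the symbols $x_J$, $A_{J\cdot}$, and $A_{\cdot J}$ denote the corresponding components, rows, and columns. Running times count bit operations.

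Section 2 collects some consequences of monotonicity. Section 3 gives a certificate for membership in $\operatorname{conv}\Sigma$, and Section 4 turns it into a convex representation. The method follows in Section 5. Section 6 gives examples and hardness results, and Section 7 concludes.

## 2. MONOTONICITY PROPERTIES

In Sections 2–5 we assume that $[A]$ is regular and that $J\subseteq\{1,\dots,n\}$ satisfies

$$(A^{-1})_{J\cdot}\ge0\qquad\text{for all }A\in[A]. \tag{2.1}$$

By regularity, $\Sigma$ is compact and connected. Let $K$ be the complement of $J$. For $s\in\{-1,1\}^K$ put

$$O(s):=\{x\in\mathbb R^n\mid s_kx_k\ge0\text{ for all }k\in K\},\qquad \Sigma(s):=\Sigma\cap O(s).$$

The signs of $x_J$ are left free, so $\Sigma(s)$ is in general not convex. If $K=\emptyset$, there is exactly one $s$, and $\Sigma(s)=\Sigma$.

We fix $s$ until the end of Section 4. Define $E:=2\Delta_{\cdot J}\ge0$, and define $L,U\in[A]$ by

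$$L_{\cdot J}=U_{\cdot J}=\bar A_{\cdot J},\qquad L_{\cdot k}=A^c_{\cdot k}+s_k\Delta_{\cdot k},\qquad U_{\cdot k}=A^c_{\cdot k}-s_k\Delta_{\cdot k}\quad(k\in K).$$

Finally, let

$$F(x):=Lx+Ex_J^--\underline b,\qquad G(x):=Ux-Ex_J^+-\bar b.$$

**LEMMA 2.1.**

(i) *For $x\in O(s)$,*

$$F(x)=A^cx-b^c+(\Delta|x|+\delta),\qquad G(x)=A^cx-b^c-(\Delta|x|+\delta).$$

*Hence $\Sigma(s)=\{x\in O(s)\mid F(x)\ge0\ge G(x)\}$.*

(ii) *Let $x\in\mathbb R^n$ be arbitrary. If for each $i$ we have $F_i(x)=0$ or $G_i(x)=0$, then $x\in\Sigma$.*

*Proof.* (i): Use $|x_j|=x_j+2x_j^-=2x_j^+-x_j$ for $j\in J$, and $|x_k|=s_kx_k$ for $k\in K$. The description of $\Sigma(s)$ then follows from the Oettli–Prager theorem [18], which states that $x\in\Sigma$ if and only if $|A^cx-b^c|\le\Delta|x|+\delta$.

(ii): We have $F(x)=A'x-\underline b$, where $A'\in[A]$ arises from $L$ by substituting $\underline A_{\cdot j}$ for each column $j\in J$ with $x_j<0$. Similarly, $G(x)=A''x-\bar b$ with $A''\in[A]$. Choosing each equation from $A'x=\underline b$ or from $A''x=\bar b$ gives an admissible system solved by $x$. ■

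**LEMMA 2.2.** *For all $f,g\in\mathbb R^n$, the equation*

$$\min(L\xi-f,\;U\xi-g)=0 \tag{2.2}$$

*has a unique solution $\xi=\Xi(f,g)$. The map $\Xi$ is Lipschitz continuous, and*

$$L\zeta\ge f,\quad U\zeta\ge g\qquad\Longrightarrow\qquad \zeta_J\ge\Xi(f,g)_J. \tag{2.3}$$

*Proof.* For a diagonal matrix $\Lambda$ with $0\le\Lambda\le I$, the matrix $A_\Lambda:=(I-\Lambda)L+\Lambda U$ lies in $[A]$. Thus $\det(I-\Lambda+\Lambda UL^{-1})$ never vanishes. It equals $1$ at $\Lambda=0$, so it is always positive. Taking diagonal entries $0$ and $1$ shows that all principal minors of $UL^{-1}$ are positive.

With $w=L\xi-f$ and $w'=U\xi-g$, equation (2.2) is the linear complementarity problem

$$w'=UL^{-1}w+(UL^{-1}f-g),\qquad w,w'\ge0,\qquad w^Tw'=0.$$

Such a problem has exactly one solution when all principal minors of its matrix are positive [5, Theorem 3.3.7].

Let $\tilde\xi,\tilde w,\tilde w'$ belong to other data $\tilde f,\tilde g$. By (2.2), the numbers $(w-\tilde w)_i$ and $(w'-\tilde w')_i$ cannot both be positive or both be negative. Hence $(I-\Lambda)(w-\tilde w)+\Lambda(w'-\tilde w')=0$ for some $\Lambda$ as above. This means

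$$A_\Lambda(\xi-\tilde\xi)=(I-\Lambda)(f-\tilde f)+\Lambda(g-\tilde g).$$

The inverses are bounded on the compact set $[A]$, so $\Xi$ is Lipschitz continuous.

To prove (2.3), let $\Lambda_{ii}=0$ if $w_i=0$, and $\Lambda_{ii}=1$ otherwise. Then $A_\Lambda(\zeta-\xi)\ge0$, and (2.1) gives $\zeta_J\ge\xi_J$. ■

**LEMMA 2.3.** *Let $R=(L^{-1})_{J\cdot}$ or $R=(U^{-1})_{J\cdot}$. Then $(I-RE)^{-1}$ exists and is nonnegative.*

*Proof.* Let $0\le\lambda\le1$. Subtracting $\lambda E$ from the columns $J$ of $L$ gives a member of $[A]$ with determinant $\det L\cdot\det(I-\lambda RE)$. Thus $RE$ has no real eigenvalue $\ge1$. Since $RE\ge0$, the Perron–Frobenius theorem shows that its spectral radius is less than $1$. The Neumann series gives the claim. The argument for $U$ is the same. ■

## 3. A CERTIFICATE FOR THE CONVEX HULL

Let $x\in\mathbb R^n$ and $\eta\ge0$. A *split of $x$ with slack $\eta$* is a quadruple $(t,\xi,u,v)\in[0,1]\times\mathbb R^n\times\mathbb R^J\times\mathbb R^J$ such that

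$$L\xi+Eu\ge t\underline b-\eta e,\qquad U(x-\xi)-Ev\le(1-t)\bar b+\eta e. \tag{3.1}$$

We call $t$ the *time* of the split.

A set $S$ of such splits is *consistent* if it is bounded and has the following property. For every $(t,\xi,u,v)\in S$ and every $j\in J$, there are splits $(t',\xi',u',v')$ and $(t'',\xi'',u'',v'')$ in $S$ with

$$t'\le t\le t'',\qquad u_j\le-\xi'_j,\qquad v_j\le x_j-\xi''_j. \tag{3.2}$$

We call them a *left witness* and a *right witness* for $j$. The union of two consistent sets is consistent. So is the convex hull of a consistent set, because witnesses can be combined with the same weights.

To motivate these definitions, suppose that $x=\int_0^1X(t)\,dt$, where $X(t)\in\Sigma(s)$ and $X_J$ is nondecreasing. Then

$$\xi=\int_0^tX,\qquad u=\int_0^tX_J^-,\qquad v=\int_t^1X_J^+$$

satisfy (3.1) with $\eta=0$. Condition (3.2) holds because the negative values of $X_j$ precede its positive values. Theorem 3.2 below goes in the opposite direction and constructs a mixture of solutions from the inequalities. It needs the following bound.

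**LEMMA 3.1.** *There is a constant $M$ such that every member $(t,\xi,u,v)$ of every consistent set of splits of $x$ with slack $0$ satisfies*

$$\xi_j\ge-Mt,\qquad \xi_j\ge x_j-M(1-t)\qquad(j\in J).$$

*Proof.* Fix a consistent set $S$ and a time $t$. Let $w_j$ be the supremum of $(\xi'_j)^-$ over all splits $(t',\xi',u',v')\in S$ with $t'\le t$. It is finite because $S$ is bounded. Each of these splits has $u'\le w$ by (3.2).

Multiplying the first inequality in (3.1) by $R=(L^{-1})_{J\cdot}\ge0$ gives

$$-\xi'_J\le t\,|R\underline b|+REw.$$

The right-hand side is nonnegative, so $w\le t|R\underline b|+REw$. By Lemma 2.3,

$$w\le t\,(I-RE)^{-1}|R\underline b|.$$

For the second bound, let $w_j$ be the supremum of $(x_j-\xi'_j)^+$ over the splits with $t'\ge t$. These splits have $v'\le w$. With $R=(U^{-1})_{J\cdot}$, the second inequality in (3.1) gives $w\le(1-t)(I-RE)^{-1}|R\bar b|$ in the same way. ■

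**THEOREM 3.2.** *Suppose that a consistent set of splits of $x$ with slack $0$ contains a split with $(t,\xi)=(0,0)$ and a split with $(t,\xi)=(1,x)$. Then $x\in\operatorname{conv}\Sigma$.*

*Proof.* Let $S^*$ be the union of all consistent sets of splits of $x$ with slack $0$. By the closure properties noted above, $S^*$ is convex. For $j\in J$ and $0\le t\le1$, put

$$\varphi_j(t):=\inf\{\xi_j\mid(t,\xi,u,v)\in S^*\}.$$

The two given splits and Lemma 3.1 yield

$$\max\{-Mt,\;x_j-M(1-t)\}\le\varphi_j(t)\le tx_j.$$

Thus $\varphi_j$ is a finite convex function with $\varphi_j(0)=0$ and $\varphi_j(1)=x_j$. For $t<t'$, convexity gives

$$-M\le\frac{\varphi_j(t')}{t'}\le\frac{\varphi_j(t')-\varphi_j(t)}{t'-t}\le\frac{x_j-\varphi_j(t)}{1-t}\le M,$$

so $\varphi_j$ is Lipschitz continuous.

*Step 1: one curve attains all these infima.* Define

$$u_j(t):=-\min_{[0,t]}\varphi_j,\qquad v_j(t):=x_j-\min_{[t,1]}\varphi_j,$$

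$$\xi(t):=\Xi\bigl(t\underline b-Eu(t),\;Ux-(1-t)\bar b-Ev(t)\bigr). \tag{3.3}$$

These functions are Lipschitz continuous, and $(t,\xi(t),u(t),v(t))$ is a split of $x$ with slack $0$.

By (3.2), every $(t,\zeta,u',v')\in S^*$ satisfies $u'\le u(t)$ and $v'\le v(t)$. Since $E\ge0$, (3.1) and (2.3) give $\zeta_J\ge\xi_J(t)$. Hence $\xi_J(t)\le\varphi(t)$.

It follows that the bounded set $\{(t,\xi(t),u(t),v(t))\mid0\le t\le1\}$ is consistent. Indeed, times at which $\varphi_j$ is minimal on $[0,t]$ and on $[t,1]$ supply the two witnesses. This set is therefore contained in $S^*$, and we conclude that

$$\xi_J(t)=\varphi(t)\qquad(0\le t\le1). \tag{3.4}$$

*Step 2: the curve joins $0$ to $x$.* Since $u(0)=0$, the first argument of $\Xi$ in (3.3) vanishes at $t=0$. The given split at time $0$ shows that the second argument is nonpositive. Thus the zero vector solves (2.2), and $\xi(0)=0$.

Since $v(1)=0$, the second argument equals $Ux$ at $t=1$. The given split at time $1$ shows that the first argument is at most $Lx$. Thus $\xi(1)=x$.

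*Step 3: its derivative lies in $\Sigma$.* The derivative $X(t):=\dot\xi(t)$ exists almost everywhere. The convex function $\varphi_j$ is nonincreasing up to a minimizer and nondecreasing afterwards. Together with (3.4), this gives

$$\dot u(t)=X_J(t)^-,\qquad \dot v(t)=-X_J(t)^+$$

almost everywhere. Put

$$\alpha(t):=L\xi(t)+Eu(t)-t\underline b,\qquad \beta(t):=(1-t)\bar b+Ev(t)-U(x-\xi(t)).$$

By (3.3), $\min(\alpha(t),\beta(t))=0$ for all $t$. Moreover, for almost all $t$,

$$\dot\alpha(t)=F(X(t)),\qquad \dot\beta(t)=G(X(t)). \tag{3.5}$$

Take such a $t\in(0,1)$ and any index $i$. One of the nonnegative functions $\alpha_i,\beta_i$ vanishes at $t$. It has a minimum there, so its derivative vanishes too. Lemma 2.1(ii) now gives $X(t)\in\Sigma$.

Finally, $x=\xi(1)-\xi(0)=\int_0^1X(t)\,dt$. This integral lies in the compact convex set $\operatorname{conv}\Sigma$. ■

## 4. THE CONVEX REPRESENTATION

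We now record, for each $j\in J$, the total negative part $m_j$ and a time $\tau_j$ at which it is reached. Let $Q$ be the set of all

$$(x,m,\tau,\eta)\in\mathbb R^n\times\mathbb R^J\times[0,1]^J\times[0,\infty)$$

for which there is a consistent set $S$ of splits of $x$ with slack $\eta$ such that:

(Q1) $S$ contains $(0,0,0,x_J+m)$ and $(1,x,m,0)$;

(Q2) every split in $S$ satisfies $u\le m$ and $v\le x_J+m$;

(Q3) for each $j\in J$, some split in $S$ has time $\tau_j$ and satisfies $m_j\le-\xi_j$.

Define

$$C(s):=\{x\in O(s)\mid(x,m,\tau,0)\in Q\text{ for some }m,\tau\}.$$

**THEOREM 4.1.** *The set $Q$ is convex, and*

$$\operatorname{conv}\Sigma(s)\subseteq C(s)\subseteq O(s)\cap\operatorname{conv}\Sigma. \tag{4.1}$$

*In particular, $C(s)=\operatorname{conv}\Sigma$ if $\Sigma\subseteq O(s)$.*

*Proof.* Let $S^1$ and $S^2$ certify two points of $Q$, and let $0\le\lambda\le1$. All relations in (3.1), (3.2), and (Q1)–(Q3) are jointly linear in the variables. Hence the Minkowski combination $\lambda S^1+(1-\lambda)S^2$ certifies the corresponding combination of the two points. Thus $Q$ and $C(s)$ are convex.

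Let $x\in\Sigma(s)$. Put $m=x_J^-$, and let $\tau_j=1$ if $x_j<0$ and $\tau_j=0$ otherwise. By Lemma 2.1(i),

$$S=\{(0,0,0,x_J^+),\;(1,x,x_J^-,0)\}$$

consists of splits with slack $0$. It is consistent because $x_j^-=\max(0,-x_j)$ and $x_j^+=\max(x_j-0,\,x_j-x_j)$. It also satisfies (Q1)–(Q3). This proves the first inclusion in (4.1).

The second inclusion follows from (Q1) and Theorem 3.2. ■

The definition of $Q$ allows infinitely many splits. We show next that $|J|$ splits suffice besides those in (Q1), and that their witnesses can be read off from the order of the $\tau_j$. Call a linear order $\prec$ on $J$ *compatible* with $\tau$ if $i\prec j$ implies $\tau_i\le\tau_j$.

**THEOREM 4.2.** *Let $\tau\in[0,1]^J$ and $\eta\ge0$, and let $\prec$ be any order compatible with $\tau$. Then $(x,m,\tau,\eta)\in Q$ if and only if there are $\xi^i\in\mathbb R^n$ and $u^i,v^i\in\mathbb R^J$, $i\in J$, such that*

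$$m\ge0,\quad x_J+m\ge0,\quad Lx+Em\ge\underline b-\eta e,\quad Ux-E(x_J+m)\le\bar b+\eta e, \tag{4.2}$$

*and, for all $i,j\in J$,*

$$L\xi^i+Eu^i\ge\tau_i\underline b-\eta e,\qquad U(x-\xi^i)-Ev^i\le(1-\tau_i)\bar b+\eta e, \tag{4.3}$$

$$u^i\le m,\qquad v^i\le x_J+m,\qquad m_i\le-\xi^i_i, \tag{4.4}$$

$$u^i_j\le-\xi^i_j\ \text{ if }i\prec j,\qquad v^i_j\le x_j-\xi^i_j\ \text{ if }j\prec i. \tag{4.5}$$

*Proof.* Suppose that (4.2)–(4.5) hold. Let $S$ consist of the splits $\sigma^i=(\tau_i,\xi^i,u^i,v^i)$ and the two quadruples in (Q1), which are splits by (4.2). Then (Q1)–(Q3) hold.

To check consistency, fix $j\in J$. By (Q2) and $m_j\le-\xi^j_j$, the split $\sigma^j$ is a left witness for every split of time at least $\tau_j$. It is also a right witness for every split of time at most $\tau_j$. The splits $(0,0,0,x_J+m)$ and $\sigma^i$ with $i\prec j$ are their own left witnesses. The splits $(1,x,m,0)$ and $\sigma^i$ with $j\prec i$ are their own right witnesses. Thus $S$ is consistent.

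Conversely, let $S$ certify that $(x,m,\tau,\eta)\in Q$. We may assume that $S$ is convex, since passing to the convex hull preserves consistency and (Q1)–(Q3). Conditions (Q1) and (Q2) give (4.2).

Fix $i\in J$, and let $S_i\ne\emptyset$ be the set of splits in $S$ with time $\tau_i$. Let $u^i$ and $v^i$ be the componentwise suprema of $u$ and $v$ over $S_i$, and put

$$\xi^i:=\Xi\bigl(\tau_i\underline b-\eta e-Eu^i,\;Ux-(1-\tau_i)\bar b-\eta e-Ev^i\bigr).$$

Then (4.3) holds. By $E\ge0$ and (2.3),

$$\xi^i_J\le\xi_J\qquad\text{for all }(\tau_i,\xi,u,v)\in S_i. \tag{4.6}$$

Now (4.4) follows from (Q2), (Q3), and (4.6).

Let $i\prec j$, and take $(\tau_i,\xi,u,v)\in S_i$. Its left witness for $j$ has time at most $\tau_i$ and satisfies $\xi'_j\le-u_j$. The split given by (Q3) has time $\tau_j\ge\tau_i$ and satisfies $\xi''_j\le-m_j\le-u_j$. Some convex combination of these two splits lies in $S_i$, so (4.6) gives $\xi^i_j\le-u_j$. Taking the supremum over $S_i$ yields $u^i_j\le-\xi^i_j$.

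Now let $j\prec i$. The right witness has time at least $\tau_i$ and satisfies $\xi''_j\le x_j-v_j$. The split given by (Q3) has time at most $\tau_i$ and satisfies $\xi'_j\le-m_j\le x_j-v_j$. The same interpolation gives $v^i_j\le x_j-\xi^i_j$. This proves (4.5). ■

The construction also describes the shape of the convex hull. Rohn [19] proved that, for regular $[A]$ and each $y\in\{-1,1\}^n$, the equation

$$A^cx-b^c=\operatorname{diag}(y)(\Delta|x|+\delta)$$

has a unique solution $x_y$, and that $\operatorname{conv}\Sigma$ is the convex hull of these $2^n$ points. In our setting, only comparable sign vectors need to be combined.

**THEOREM 4.3.** *Suppose that $\Sigma\subseteq O(s)$, as is the case when $J=\{1,\dots,n\}$. Then*

$$\operatorname{conv}\Sigma=\bigcup\operatorname{conv}\{x_{y^0},\dots,x_{y^n}\},$$

*where the union is over all chains $-e=y^0\le y^1\le\dots\le y^n=e$ of distinct sign vectors.*

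*Proof.* Let $x\in\operatorname{conv}\Sigma=C(s)$, and take $X,\alpha,\beta$ from the proof of Theorem 3.2. Since $X(t)\in\Sigma(s)$ almost everywhere, (3.5) and Lemma 2.1(i) show that each $\alpha_i$ is nondecreasing. Also $\alpha_i(0)=0$.

Let $\theta_i$ be the largest zero of $\alpha_i$. Then $\alpha_i(t)=0$ for $t<\theta_i$, and $\beta_i(t)=0$ for $t>\theta_i$. By (3.5) and Lemma 2.1(i), $X(t)=x_{y(t)}$ almost everywhere, where $y_i(t)$ is the sign of $t-\theta_i$. The vectors $y(t)$ lie on one chain, and $x=\int_0^1x_{y(t)}\,dt$. The reverse inclusion holds because all $x_y$ lie in $\Sigma$. ■

## 5. THE METHOD

From now on all data are rational, and $J$ is part of the input. We use two standard results from [7].

First, linear programs can be solved in polynomial time, and their finite optimal values have polynomially bounded encoding length.

Secondly, suppose that a convex body is given by a polynomial-time membership test, a ball inside it, and a ball containing it. Then the minimum of a linear function over the body can be approximated within $\varepsilon$ in time polynomial in the size of these data and in $\log(1/\varepsilon)$ [7, Section 4.3].

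**THEOREM 5.1.** *Let $s\in\{-1,1\}^K$.*

(i) *For a rational polyhedron $P=\{x\mid Dx\le d\}$, one can decide in polynomial time whether $C(s)\cap P\ne\emptyset$.*

(ii) *If $C(s)\ne\emptyset$, then $\max\{c^Tx\mid x\in C(s)\}$ can be calculated exactly in polynomial time.*

*Proof.* If $J=\emptyset$, both tasks are linear programs. So let $J\ne\emptyset$.

(i): Include the inequalities defining $O(s)$ in $Dx\le d$. For $\tau\in[0,1]^J$ put

$$h(\tau):=\min\{\eta\mid(x,m,\tau,\eta)\in Q,\ Dx\le d+\eta e\ \text{ for some }x,m\}. \tag{5.1}$$

By Theorem 4.2, $h(\tau)$ is obtained by sorting $\tau$ and solving one linear program with $O(n^2)$ variables.

Let $\eta_0$ be the largest absolute value of an entry of $\underline b$, $\bar b$, or $d$. This program is feasible with $\eta=\eta_0$ and all other unknowns zero. Hence $0\le h\le\eta_0$. Since $Q$ is convex, $h$ is convex.

For a fixed order $\prec$, the system (4.2)–(4.5) and the compatibility conditions are also linear in $\tau$. Thus $h^*:=\min h$ is attained, and it is the optimal value of one of $|J|!$ linear programs of polynomial size. Consequently, either $h^*=0$ or $h^*\ge2^{-\ell}$, where $\ell$ is a fixed polynomial in the input length. Moreover, $h^*=0$ if and only if $C(s)\cap P\ne\emptyset$.

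The set

$$\{(\tau,\eta)\mid\tau\in[0,1]^J,\ h(\tau)\le\eta\le\eta_0+1\}$$

is convex. It is compact, being a bounded finite union of polyhedra. It contains the cube $[0,1]^J\times[\eta_0,\eta_0+1]$ and lies in $[0,1]^J\times[0,\eta_0+1]$. Membership is tested by evaluating $h$. We can therefore approximate $h^*$ within $2^{-\ell-2}$ in polynomial time, and this decides whether $h^*=0$.

(ii): The set $C(s)$ is bounded by (4.1). By Theorem 4.2, the maximum is again the optimal value of one of $|J|!$ linear programs of polynomial size. It is thus a rational number of polynomially bounded encoding length. Bisection on $\gamma$, using (i) with $P=\{x\mid c^Tx\ge\gamma\}$, followed by continued fraction rounding [7, Section 5.1], determines it exactly. ■

It remains to handle the signs of the variables in $K$. For these we adapt Jansson's graph search [11].

**Algorithm REDUCED SEARCH**

Input: a regular $[A]$, vectors $[b]$ and $c$, and a set $J$ satisfying (2.1).

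Output: $\max\{c^Tx\mid x\in\Sigma\}$.

1. Solve $A^cx=b^c$. For $k\in K$, put $s^0_k=1$ if $x_k\ge0$, and $s^0_k=-1$ otherwise. Set $V:=W:=\{s^0\}$.
2. While $W\ne\emptyset$:
   - remove an element $s$ from $W$;
   - calculate $\gamma(s):=\max\{c^Tx\mid x\in C(s)\}$;
   - for each $s'\notin V$ that differs from $s$ in exactly one component, test whether $C(s')\ne\emptyset$, and if so add $s'$ to $V$ and $W$.
3. Return $\max\{\gamma(s)\mid s\in V\}$.

**THEOREM 5.2.** *Let $[A]$ be regular, let $J$ satisfy (2.1), and let $q$ be the number of $s\in\{-1,1\}^K$ with $O(s)\cap\operatorname{conv}\Sigma\ne\emptyset$.*

(i) *The algorithm returns the exact value of (1.1).*

(ii) *Its loop is executed at most $q$ times, and each execution takes polynomial time.*

(iii) *The exact bounds of all components of $\Sigma$, as well as data $A\in[A]$ and $b\in[b]$ attaining (1.1), can be calculated in time $q$ times a polynomial in the input length.*

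(iv) *If $J=\emptyset$, the algorithm visits exactly the orthants that meet $\Sigma$.*

*Proof.* (i): By [11, Theorem 3.2(b)], the sign vectors of the orthants that meet a nonempty bounded solution set are connected by single sign changes. Projecting onto $K$ shows that the same holds for $\{s\mid\Sigma(s)\ne\emptyset\}$. This set contains $s^0$. Since $\Sigma(s)\subseteq C(s)$, all its members enter $V$. By (4.1),

$$\Sigma\subseteq\bigcup_{s\in V}C(s)\subseteq\operatorname{conv}\Sigma.$$

A linear function has the same maximum on these three sets.

(ii): Each $s\in V$ is processed once. It has $C(s)\ne\emptyset$, so by (4.1) it is counted in $q$. Now apply Theorem 5.1.

(iii): For the componentwise bounds, run the algorithm $2n$ times.

As a function of a single coefficient, $c^TA^{-1}b$ is a quotient of affine functions with no pole on the interval of that coefficient. It is therefore constant or strictly monotone. Hence the coefficient can be fixed at one of its two endpoints without changing the maximum, and one more run identifies a suitable endpoint. Fixing a coefficient preserves regularity and (2.1), and does not increase $q$. We do this for all $n^2+n$ coefficients in turn.

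(iv): For $J=\emptyset$, Theorem 4.2 and Lemma 2.1(i) give $C(s)=\Sigma(s)$. ■

**COROLLARY 5.3.** *Let $[A]$ be regular, and let a set $J$ satisfying (2.1) be given. Suppose that no variable outside $J$ takes both positive and negative values on $\Sigma$. Then (1.1) and the exact bounds of all components can be calculated in polynomial time. One can also decide in polynomial time whether $\operatorname{conv}\Sigma$ meets a given rational polyhedron.*

*Proof.* We claim that $\Sigma\subseteq O(s^0)$. Only an index $k\in K$ with $x_k=0$ at the midpoint data needs attention.

Move the coefficients, one at a time, from their midpoints to arbitrary admissible values. In each step $x_k$ is constant or strictly monotone in the moving coefficient. It cannot be strictly monotone, for it vanishes at the midpoint of the interval and would then take both signs. Thus $x_k=0$ on all of $\Sigma$, and the claim follows.

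Now $C(s^0)=\operatorname{conv}\Sigma$ by Theorem 4.1, and Theorem 5.1 applies. ■

**COROLLARY 5.4.** *For rational data, the following can be calculated exactly in polynomial time:*

(i) *the range of $c^Tx$ over $\Sigma$, for arbitrary $[b]$ and $c$, if $[A]$ is inverse nonnegative (in particular, an interval M-matrix) or if all its members are totally positive;*

(ii) *the same range, if $[A]$ is regular and (2.1) holds for a given set $J$ that omits $O(\log n)$ indices;*

(iii) *the range of $c^Tx^N$ for the recurrence*

$$x^0=b^0,\qquad x^l=P_lx^{l-1}+b^l\quad(l=1,\dots,N),$$

*where $P_l\in[P_l]$, $b^l\in[b^l]$, and $c\in[c]$ vary independently, the interval matrices $[P_l]$ are nonnegative, and the interval vectors are arbitrary.*

*Proof.* (i): Take $J=\{1,\dots,n\}$. The inverse of a totally positive matrix has a checkerboard sign pattern. Negating every second row and column therefore reduces that case to the inverse nonnegative one.

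(ii): We have $q\le2^{|K|}$.

(iii): Write the recurrence and the equation $\omega=c^Tx^N$ as one unit lower triangular interval system. Every variable other than $\omega$ is monotone, so $q\le2$. ■

Without the sign condition in (iii), calculating the exact range of a product of three interval matrices is already NP-hard [12].

The assumptions of the method can often be verified in polynomial time. By Kuttler's theorem [13], $[A]$ is regular and inverse nonnegative if and only if $\underline A$ and $\bar A$ have nonnegative inverses.

For a single index $j$, let $e_j$ be the $j$th unit vector. Linear programming decides whether

$$\{w\ge0\mid\underline A^Tw\le e_j\le\bar A^Tw\}$$

is nonempty, bounded, and contained in the open positive orthant. If so, it is a bounded connected component of the solution set of $[A]^Tw=e_j$. By [11, Theorem 2.5], it is then the whole solution set, and $[A]$ is regular. The test thus proves both that $[A]$ is regular and that $x_j$ is monotone.

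## 6. EXAMPLES AND LIMITS

Consider first the M-matrix system

$$2x_1+[-1,0]\,x_2=[-1,1],\qquad[-1,0]\,x_1+2x_2=[-1,1].$$

Its points $x_y$ are $\pm(1,1)$ and $\pm(\tfrac12,-\tfrac12)$. The two chains in Theorem 4.3 give two triangles with a common edge from $(-1,-1)$ to $(1,1)$. The exact componentwise bounds only show that $x_1-x_2\in[-2,2]$, whereas the true range is $[-1,1]$.

Next, take a graph with an even number $N\ge2$ of vertices, $r$ edges, and adjacency matrix $B$. For $\mu\in\{0,N^2\}$, consider the following system in $y,z\in\mathbb R^N$ and $a,a',\omega\in\mathbb R$:

$$\begin{aligned}
y_i&=[-1,1]\qquad(i=1,\dots,N),\\
a-e^Ty&=0,\\
a'+\mu a&=0,\\
z-(2N^3I+B)y-a'e&=0,\\
\omega+\sum_{i=1}^N[-2,0]\,z_i&=0.
\end{aligned} \tag{6.1}$$

With the variables ordered as $y,a,a',z,\omega$, the matrix is unit lower triangular. All off-diagonal entries other than $\mu$ are nonpositive. We maximize $\omega-e^Tz+g^Ty$ for a vector $g$ specified below.

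For fixed $y$ we have $z=(2N^3I+B-\mu ee^T)y$, and the largest value of $\omega$ is $2e^Tz^+$. The objective then equals $\|z\|_1+g^Ty$. This is convex in $y$, so its maximum is attained at some $y\in\{-1,1\}^N$.

At such a point, $z_i$ has the sign of $y_i$, because $2N^3>N+\mu N$. Let $\operatorname{cut}(y)$ be the number of edges whose ends have different signs. The objective value is

$$2N^4+2r-4\operatorname{cut}(y)-\mu(e^Ty)^2+g^Ty, \tag{6.2}$$

where $0\le4\operatorname{cut}(y)\le N^2$.

**THEOREM 6.1.**

(i) *For triangular interval M-matrices, problem (1.1) contains the minimum cut problem for two given vertices of a graph. For $n=2N+3$ with $N$ even, there are such instances with at least $2^N$ strict local maxima, lying in different orthants.*

(ii) *Problem (1.1) is strongly NP-hard for unit lower triangular interval matrices whose off-diagonal entries are nonpositive except for one exact coefficient.*

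(iii) *Maximizing a linear function over the intersection of $\Sigma$ with one hyperplane is strongly NP-hard for interval M-matrices.*

*Proof.* (i): Take $\mu=0$ and $g=N^2(e_1-e_2)$. By (6.2), a maximizing sign vector has $y_1=1$ and $y_2=-1$, and it minimizes the cut under these conditions.

Near any sign vector $y$, the function $\|z\|_1+g^Ty$ is linear with gradient $(2N^3I+B)y+g$. This gradient has the same strict signs as $y$. Thus each of the $2^N$ sign vectors gives a strict local maximum.

(ii): Take $\mu=N^2$ and $g=0$. A sign vector with $e^Ty\ne0$ has $\mu(e^Ty)^2\ge4N^2$ and is not optimal. The maximum of (6.2) therefore determines the size of a minimum bisection, which is NP-hard to calculate [6]. All numbers in (6.1) are polynomially bounded in $N$.

(iii): Take $\mu=0$, $g=0$, and the hyperplane $a=0$. Since $N$ is even, the vertices of $\{y\in[-1,1]^N\mid e^Ty=0\}$ are the balanced sign vectors. The convex function $\|z\|_1$ attains its maximum at one of them, so (6.2) again gives a minimum bisection. ■

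By (iii), $\operatorname{conv}\Sigma$ cannot be replaced by $\Sigma$ in the last statement of Corollary 5.3 unless P = NP.

## 7. CONCLUSIONS

For a regular interval system, sign changes of variables that are known to be monotone cost only polynomial time, however many orthants they produce. The search over their signs is replaced by the minimization of the convex function (5.1), each value of which is given by one linear program. In particular, for inverse nonnegative interval matrices, exact bounds can be calculated in polynomial time in every direction. Theorem 6.1 shows that one coefficient of the wrong sign, or one side constraint, restores NP-hardness.

The polynomial bound relies on the ellipsoid method, and we make no claim about practical running times. Since the problem contains minimum cut, it is natural to ask whether it also has a combinatorial algorithm. We leave this question open.
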